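# Sharp Worst-Case Gradient Exponents for Quantum Recurrent Networks with Task-Aligned Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing parameters across time steps has been proposed as a cure for barren plateaus in quantum recurrent neural networks (QRNNs), with a gradient variance at least inverse-polynomial in the sequence length $T$. Here we determine the best possible polynomial. Consider a fixed QRNN with $\xi\ge4$ shared, uniformly random angles, whose loss deviates from its mean by a constant somewhere in parameter space. For arbitrary inputs, the gradient variance summed over the angles is at least of order $T^{2-\xi}$. We prove that this improves to $T^{5/2-\xi}$ when the data come from a fixed time-homogeneous finite-state source. If, in addition, the deviation occurs at a parameter vector independent of $T$, it improves to $T^{1-\xi/2}$. Explicit networks attain all three rates. In this setting, time-translation symmetry gains exactly a factor $\sqrt T$ over parameter counting, and symmetry together with a length-independent solution halves the exponent.

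## Introduction

A variational quantum model is hard to train when its gradients concentrate exponentially around zero, a situation known as a barren plateau (BP) [1,2]. One remedy is to tie parameters together, which Volkoff and Coles showed to be effective in several circuit families [3]. Such tying is natural in QRNNs, where one block is applied at every step of a sequence [4,5].

Xing et al. recently argued that this time-translation symmetry is what makes QRNNs trainable [6]. Their Theorem 2 asserts a gradient variance of order at least $T^2/\mathrm{poly}(T)$ under parameter sharing, and their examples give the scalings $T^2$, $\sqrt T$ and a constant. The general derivation omits cross terms, treats the expansion coefficients as constants, and leaves the polynomial unspecified. Their explanation involves three ingredients: few independent parameters, symmetry in time, and alignment of that symmetry with the task. How much does each ingredient guarantee?

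Frequency arguments account for the first ingredient. A shared angle has Fourier frequencies at most $T$, so classical inequalities for trigonometric polynomials apply [7]. A narrow gorge [8] in the landscape must then have width at least of order $1/T$. The variance bounds of Mhiri et al. for correlated parameters likewise hold on patches whose radius is set by the inverse maximal frequency [9]. These arguments apply equally when the fixed gates change arbitrarily from step to step, so they cannot detect the symmetry.

In this work, we separate the three ingredients and find the optimal worst-case exponent at each stage. Throughout, the number of angles is fixed and the landscape is assumed to have constant depth. We first show that the elementary frequency bound is attained by a fixed QRNN on a single input sequence. We then prove that, for time-homogeneous finite-state data, the deep part of the landscape must extend over a length of order $T^{-1/2}$ in at least one direction. A network that we call a stopwatch shows that it can remain as narrow as $1/T$ in all other directions. Finally, a gorge that stays at a fixed point as $T$ grows must fill a constant fraction of a ball of radius of order $T^{-1/2}$.

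## Results

### Architecture and classes of losses

We use the architecture of Ref. [6]. A Storer register starts in $|0\rangle^{\otimes m}$. At step $t$, a fresh $m$-qubit Loader is prepared in a state $\rho_{x_t}$ encoding the input. Both registers then undergo the shared block

$$W(\theta)=Q_\xi R_\xi(\theta_\xi)\cdots Q_1R_1(\theta_1)Q_0 ,\tag{1}$$

where the $Q_\nu$ are fixed unitaries and $R_\nu(\theta_\nu)=e^{-i\theta_\nu\sigma_\nu/2}$ is a single-qubit Pauli rotation. An observable $O$ is measured on the last Loader.

The expectation $\langle O\rangle$ is a trigonometric polynomial of degree at most $T$ in each angle, and a mean squared error has degree at most $2T$. We therefore call a sequence $C_T(\theta)$ of real trigonometric polynomials a *loss* if $C_T$ has degree at most $pT$ in each angle, for a fixed positive integer $p$. The angles are independent and uniform on $[0,2\pi)$. Write

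$$f_T=C_T-\mathbb E\,C_T,\qquad \Delta_T=\max_\theta|f_T(\theta)|,\qquad \mathcal V_T=\sum_{\nu=1}^{\xi}\operatorname{Var}[\partial_\nu C_T]=\mathbb E|\nabla C_T|^2 .\tag{2}$$

We call $\Delta_T$ the *depth*. We sum over the angles because an individual angle may have no effect on the loss.

Some assumption on the depth is necessary. Section E gives a shared QRNN with one angle and constant input for which

$$\operatorname{Var}[\partial_\theta C_T]=4^{-T}\,T(T+1)(2T+1)/12 .\tag{3}$$

Thus Theorem 2 of Ref. [6] does not hold for every shared QRNN.

A loss is *homogeneous* if it is generated by the powers of one matrix:

$$C_T(\theta)=\ell\,M(\theta)^T v,\qquad \sup_{T,\theta}\|M(\theta)^T\|<\infty .\tag{4}$$

Here $\ell$ and $v$ are fixed row and column vectors. The $d\times d$ matrix $M$ is independent of $T$, and its entries are trigonometric polynomials of degree at most $p$ in each angle.

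Equation (4) is our definition of time-translation symmetry of the network and data together. It holds for $\langle O\rangle$ with a constant input. It also holds for the population mean squared error when a fixed finite-state hidden Markov source produces the inputs and labels (Section B). This includes periodic inputs, independent identically distributed inputs, and labels computed by a finite automaton.

### Parameter sharing alone

With arbitrary inputs, the frequency bound is the best available guarantee. The inequalities below are of the classical Nikol'skii type [7]. The new point is that a fixed network attains them.

*Theorem 1.* Every loss satisfies

$$\operatorname{Var}[C_T]\ge c\,\Delta_T^2\,T^{-\xi}\qquad\text{and, if }\xi\ge3,\qquad \mathcal V_T\ge c\,\Delta_T^2\,T^{2-\xi},\tag{5}$$

where $c>0$ depends only on $\xi$ and $p$. Conversely, for every $\xi\ge1$ there are a QRNN with $m=O(\log(\xi+1))$ and one infinite input sequence such that $f_T(0)\ge1/(e\sqrt\xi)$ for all $T\ge2\xi$, while $\operatorname{Var}[C_T]=O(T^{-\xi})$ and $\mathcal V_T=O(T^{2-\xi})$.

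### Adding time-translation symmetry

We begin with an example. The *stopwatch network* has $\xi=n+1$ angles and constant input. Its Storer holds a counter and a probe qubit. While the counter reads $j-1$, with $1\le j\le n$, the probe is rotated by $\theta_j$. At each step the counter advances with probability $\gamma=\sin^2(\theta_\xi/2)$, and the probe is read when the counter equals $n$. For $T\ge n$, the output is

$$C_T=\gamma^n(1-\gamma)^{T-n}D_T,\qquad D_T=\sum_{\substack{\tau_1,\dots,\tau_n\ge1\\ \tau_1+\dots+\tau_n\le T}}\cos(\tau_1\theta_1+\dots+\tau_n\theta_n).\tag{6}$$

The last angle sets the time scale. At $\gamma=n/T$, each other angle acts coherently for order $T$ steps. The resulting gorge has constant depth, width $1/T$ in $n$ directions, and length $T^{-1/2}$ in the remaining direction. Our main theorem shows that no homogeneous loss of constant depth has a smaller order of variance.

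*Theorem 2.* For every homogeneous loss and every $\delta>0$ there is $c>0$ such that, for every $T$ with $\Delta_T\ge\delta$,

$$\operatorname{Var}[C_T]\ge c\,T^{1/2-\xi}\qquad\text{and, if }\xi\ge4,\qquad \mathcal V_T\ge c\,T^{5/2-\xi}.\tag{7}$$

Conversely, for every $\xi\ge2$ the stopwatch network, with $m=\lceil\log_2(\xi+1)\rceil+3$ and a single-qubit observable, has $\Delta_T\ge1/(e\sqrt\xi)$ for all $T\ge\xi$, while $\operatorname{Var}[C_T]=O(T^{1/2-\xi})$ and $\mathcal V_T=O(T^{5/2-\xi})$.

The lower bound holds at each individual length. It requires no spectral gap, genericity or design assumption. For this class and $\xi\ge4$, the optimal denominator in the expression $T^2/\mathrm{poly}(T)$ of Ref. [6] is therefore $T^{\xi-1/2}$.

### Adding task alignment

The optimum of the stopwatch moves with $T$. When the symmetry suits the task, one hopes instead that a single parameter vector works at all lengths. We formalize this by requiring a constant deviation from the mean at a fixed point $\theta_*$. For example, this holds if $\theta_*$ has zero error at every length while the average error of a random initialization stays bounded below.

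*Theorem 3.* For every homogeneous loss, every point $\theta_*$ and every $\delta>0$ there is $c>0$ such that, for every $T$ with $|f_T(\theta_*)|\ge\delta$,

$$\operatorname{Var}[C_T]\ge c\,T^{-\xi/2}\qquad\text{and, if }\xi\ge3,\qquad \mathcal V_T\ge c\,T^{1-\xi/2}.\tag{8}$$

Conversely, for every $\xi\ge1$ there is a QRNN with constant input and output $C_T=\prod_\nu\cos^T\theta_\nu$. It has $f_T(0)\ge1/2$ for all $T\ge1$, while $\operatorname{Var}[C_T]=O(T^{-\xi/2})$ and $\mathcal V_T=O(T^{1-\xi/2})$.

This extremal network is a multi-angle version of the third example of Ref. [6]. The optimal guarantees at constant depth are collected below.

| Assumption | Loss variance | Summed gradient variance |
|---|---|---|
| Shared parameters | $T^{-\xi}$ | $T^{2-\xi}$ for $\xi\ge3$ |
| Homogeneous loss | $T^{1/2-\xi}$ | $T^{5/2-\xi}$ for $\xi\ge4$ |
| Homogeneous loss, deviation at a fixed point | $T^{-\xi/2}$ | $T^{1-\xi/2}$ for $\xi\ge3$ |

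## Discussion

At constant depth, an inverse-polynomial guarantee already follows from having a bounded number of shared angles. Homogeneity improves that guarantee by exactly $\sqrt T$. The larger improvement in Theorem 3 needs both homogeneity and a fixed point: the network in Theorem 1 has a fixed optimum and still attains the worst rate.

All three exponents grow linearly with $\xi$, and symmetry does not exclude BPs when $\xi$ grows with $T$. For even $T$, the stopwatch with $\xi=T/2+1$ has constant input, $O(\log T)$ qubits and depth $\Omega(T^{-1/2})$. Nevertheless, $\mathcal V_T=O(T^{7/2}2^{-T})$ (Section E).

These are worst-case results, and particular networks can have much larger gradients. The constants in Theorems 2 and 3 necessarily depend on the model, including its data source (Section E). Our proof of Theorem 2 uses compactness and gives no explicit constant.

For small $\xi$, the same proofs give $\mathcal V_T\ge c\Delta_T^2$ when $\xi=1$ and $\mathcal V_T\ge c\Delta_T^2/\log(T+1)$ when $\xi=2$. Under the hypotheses of Theorem 2 with $\xi=3$, they give $\mathcal V_T\ge cT^{-1/2}/\log(T+1)$. We have not determined whether these logarithms are necessary for fixed networks.

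## Methods

*Fourier approach.* The Cauchy–Schwarz inequality bounds the maximum of a trigonometric polynomial by its gradient norm. We apply it on each slice $\theta_\nu=u$. Theorem 2 then reduces to showing that, for some $\nu$,

$$\Lambda_\nu(f_T):=\frac1{2\pi}\int_0^{2\pi}\max_{\theta:\,\theta_\nu=u}f_T(\theta)^2\,du\ \ge\ cT^{-1/2}.\tag{9}$$

*Effective-generator approach.* Within a small multiple of $T^{-1/2}$ from a fixed point, the evolution is approximated by a bounded group. This is the mechanism of quantum Zeno dynamics for general channels [10], and we prove the version needed here. A recurrence argument in the spirit of Turán's method [11] turns one large value of $|f_T|$ into many nearby large values. This gives Theorem 3.

*Curve-selection approach.* A moving gorge can leave that neighborhood. We average the squared signal over lengths with geometric weights, which produces a semialgebraic function. Curve selection [12] then provides a path of large signal. Nonstationary phase converts the average over lengths into an average along this path at one length, proving Eq. (9).

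*Extremal networks.* The constructions use the known fact that a slowly relaxing open system can have Heisenberg sensitivity up to its relaxation time [13]. In the stopwatch, a trainable angle controls that time.

Complete proofs are in the Supplementary Information.

---

# Supplementary Information

Section A collects preliminaries and proves the lower bounds in Theorem 1. Section B analyzes homogeneous losses near a fixed point. Sections C and D prove the lower bounds in Theorems 2 and 3. Section E constructs the extremal networks. The letter $c$ denotes positive constants independent of $T$.

## Section A. Preliminaries

### 1. Standard results

We use the following three facts.

**Sobolev inequality [14].** If $\xi\ge3$ and $f$ is smooth with mean zero on the $\xi$-torus, then

$$\mathbb E|\nabla f|^2\ge c_\xi\big(\mathbb E|f|^{2\xi/(\xi-2)}\big)^{(\xi-2)/\xi}.$$

**Semialgebraic sets [12].** A set defined by a first-order formula in polynomial equations and inequalities over $\mathbb R$ is semialgebraic (Tarski–Seidenberg). A function is semialgebraic if its graph is. If $x$ lies in the closure of a semialgebraic set $\Sigma$, there is a real-analytic curve on $(-1,1)$ that equals $x$ at $0$ and maps $(0,1)$ into $\Sigma$ (curve selection, Proposition 8.1.13 of Ref. [12]).

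**Newton–Puiseux theorem [15].** Let $\mathbb K$ consist of the convergent complex Laurent series in $s^{1/N}$ with finitely many negative powers, where $N$ ranges over the positive integers. Then $\mathbb K$ is an algebraically closed field. We regard its elements as functions of small $s>0$.

### 2. Two lemmas

Let $G_j(N)=\sum|k|^{-2}$, where the sum runs over nonzero $k\in\mathbb Z^j\cap[-N,N]^j$, and let $G_0=0$. At most $2j(3i)^{j-1}$ lattice points have $|k|_\infty=i$, so

$$G_j(N)\le 2j\,3^{j-1}\sum_{i=1}^N i^{\,j-3}.\tag{A1}$$

This is $O(1)$ for $j=1$, $O(\log(N+1))$ for $j=2$, and $O(N^{j-2})$ for $j\ge3$.

**Lemma 1.** Let $f$ be a real trigonometric polynomial with mean zero and degree at most $N$ in each of $\xi$ variables. With $\Lambda_\nu$ as in Eq. (9),

$$\max f^2\le(2N+1)^\xi\,\mathbb Ef^2,\qquad \max f^2\le G_\xi(N)\,\mathbb E|\nabla f|^2,\tag{A2}$$

$$\Lambda_\nu(f)\le(2N+1)^{\xi-1}\,\mathbb Ef^2,\qquad \Lambda_\nu(f)\le\big(1+G_{\xi-1}(N)\big)\,\mathbb E|\nabla f|^2,\tag{A3}$$

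$$\mathbb E|\nabla f|^2\le\xi N^2\,\mathbb Ef^2 .\tag{A4}$$

*Proof.* Parseval's identity gives $\mathbb Ef^2=\sum|\hat f_k|^2$ and $\mathbb E|\nabla f|^2=\sum|k|^2|\hat f_k|^2$, which proves (A4). Applying Cauchy–Schwarz to $|f|\le\sum_{k\ne0}|\hat f_k|$ proves (A2).

For (A3), expand $f=\sum_k F_k(\theta_\nu)e^{ik\cdot\theta'}$ in the remaining variables $\theta'$. Cauchy–Schwarz gives $f^2\le(2N+1)^{\xi-1}\sum_k|F_k|^2$, and also

$$f^2\le\big(1+G_{\xi-1}(N)\big)\Big(|F_0|^2+\sum_{k\neq0}|k|^2|F_k|^2\Big).$$

Both right-hand sides depend only on $\theta_\nu$. Since $F_0$ has mean zero, $\mathbb E|F_0|^2\le\mathbb E|F_0'|^2\le\mathbb E|\partial_\nu f|^2$. Averaging over $\theta_\nu$ proves (A3). $\square$

Equations (A1) and (A2) with $N=pT$ prove the lower bounds in Theorem 1.

**Lemma 2.** Let $g_j=aA^jb$, where $A$ is an $r\times r$ matrix and $a,b$ are vectors. If the spectrum of $A$ lies in the closed unit disc, then

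$$|g_r|\le2^r\max_{0\le j<r}|g_j| .$$

If the spectrum lies on the unit circle, then also

$$|g_0|\le2^r\max_{1\le j\le r}|g_j| .$$

*Proof.* Let $\sum_j\alpha_jz^j$ be the characteristic polynomial of $A$. The Cayley–Hamilton theorem gives $\sum_j\alpha_jg_j=0$. We have $\alpha_r=1$ and $\sum_j|\alpha_j|\le2^r$. In the second case, $|\alpha_0|=1$ as well. $\square$

## Section B. Formalism for Homogeneous Losses

### 1. Finite-state data

On operators of the joint Storer–Loader system, define the channel

$$\Phi_{\theta,x}(X)=W(\theta)\big(\operatorname{Tr}_L X\otimes\rho_x\big)W(\theta)^\dagger ,$$

where $\operatorname{Tr}_L$ traces out the Loader. For constant input $x$, Eq. (4) holds with $M=\Phi_{\theta,x}$, $\ell(X)=\operatorname{Tr}(OX)$, and $v$ the all-zero state.

Now let a source move between finitely many states. From state $z$, it moves to $z'$ and emits $x$ with probability $P(z',dx\,|\,z)$. The label is a function $y(z_T)$ of the final state. On tuples $X=(X_z)$ of operators on two copies of the network, set

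$$(MX)_{z'}=\sum_z\int P(z',dx\,|\,z)\,\Phi_{\theta,x}^{\otimes2}(X_z),\qquad \ell(X)=\sum_z\operatorname{Tr}\big[(O-y(z))^{\otimes2}X_z\big].$$

Let $v_z$ be the all-zero state times the initial probability of $z$. Then $\ell M^Tv$ is the average of $(\langle O\rangle-y(z_T))^2$ over the data. The map $M$ is completely positive and preserves the total trace, so its powers are uniformly bounded. Thus Eq. (4) holds with $p=2$.

### 2. Effective generator

Fix a homogeneous loss and a point $\theta_*$, and put $r=d+1$. Let $\omega_1,\dots,\omega_J$ be the distinct eigenvalues of $M(\theta_*)$ of modulus one. We allow $J=0$.

**Lemma 3.** There are a small closed cube $U\subset\mathbb R^\xi$ centered at $0$, real-analytic matrix functions $P_1,\dots,P_J,\mathcal L$ near $U$, and constants $K$ and $0<\lambda<1$, with the following properties for $h\in U$.

(a) For all integers $T\ge0$,
$$\Big\|M(\theta_*+h)^T-\sum_{j=1}^J\omega_j^TP_j(h)e^{T\mathcal L(h)}\Big\|\le K\lambda^T.$$

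(b) $\mathcal L(0)=0$, and $\|e^{t\mathcal L(h)}\|\le K$ for all real $t\ge0$.

(c) The matrices $P_j$ and $e^{\mathcal L}$ are semialgebraic in the coordinates $y_\nu=\tan(h_\nu/2)$.

(d) The linear part $\mathcal L_1$ of $\mathcal L$ at $0$ has purely imaginary spectrum at every real argument, and
$$\|e^{T\mathcal L(h)}-e^{T\mathcal L_1(h)}\|\le KT|h|^2 .$$

*Proof.* Choose $0<\lambda<1$ larger than the modulus of every other eigenvalue of $M(\theta_*)$, and let $\mathcal D_0=\{|z|\le\lambda\}$. Choose small closed discs $\mathcal D_j$ centered at the $\omega_j$, disjoint from each other and from $\mathcal D_0$. If $U$ is small, the spectrum of $M=M(\theta_*+h)$ stays in the interiors of these discs.

Let $P_0,\dots,P_J$ be the corresponding spectral projections. Define $\mathcal L$ by applying to $M$ the holomorphic function equal to the principal $\log(z/\omega_j)$ near $\mathcal D_j$ and to zero near $\mathcal D_0$. Cauchy's formula shows that these matrices are analytic in $h$ and that $\|M^TP_0\|=O(\lambda^T)$ uniformly on $U$. For integers $T\ge0$,

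$$e^{T\mathcal L}=P_0+\sum_{j=1}^J\omega_j^{-T}M^TP_j .\tag{B1}$$

This proves (a). It also bounds $e^{t\mathcal L}$ at nonnegative integer times, and hence at all real $t\ge0$. Bounded powers rule out nontrivial Jordan blocks at the $\omega_j$, so $\mathcal L(0)=0$. This proves (b).

The entries of $M$ are rational in $y$. The projection $P_j$ is the unique idempotent commuting with $M$ such that the eigenvalues of $M$ on its range lie in $\mathcal D_j$ and those on its kernel lie outside. This is a first-order condition, so $P_j$ is semialgebraic. Equation (B1) with $T=1$ completes (c).

For every $h\in\mathbb R^\xi$, the matrix $e^{\mathcal L_1(h)}=\lim_{t\to\infty}e^{t\mathcal L(h/t)}$ has norm at most $K$. Applying this to all real multiples of $h$ shows that $\mathcal L_1(h)$ has imaginary spectrum. Finally,

$$e^{T\mathcal L}-e^{T\mathcal L_1}=\int_0^Te^{(T-t)\mathcal L}(\mathcal L-\mathcal L_1)e^{t\mathcal L_1}\,dt,$$

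and $\|\mathcal L-\mathcal L_1\|=O(|h|^2)$. This proves (d) after enlarging $K$. $\square$

### 3. Spreading of large values

**Lemma 4.** For every $\delta>0$ there are $\varepsilon>0$ and $T_0$ with the following property. Let $T\ge T_0$, let $\mathbf e\in\mathbb R^\xi$ be a unit vector, and let $|u|,|q|\le\varepsilon T^{-1/2}$. If $|f_T(\theta_*+u\mathbf e)|\ge\delta$, then

$$\max_{1\le j\le r}\big|f_T(\theta_*+(u+jq)\mathbf e)\big|\ge\delta':=2^{-r-2}\delta .$$

*Proof.* Put $\ell_T=\sum_j\omega_j^T\,\ell P_j(0)$. Lemma 3 gives

$$f_T(\theta_*+h)=\ell_Te^{T\mathcal L_1(h)}v-\mathbb E\,C_T+O\big(|h|+T|h|^2+\lambda^T\big).$$

Choose $\varepsilon$ and $T_0$ so that, for $T\ge T_0$, the ball $|h|\le(r+1)\varepsilon T^{-1/2}$ lies in $U$ and the error on it is at most $\delta'$.

Let $g_j$ be the main term at $h=(u+jq)\mathbf e$. It has the form $aA^jb$ with $A=e^{Tq\mathcal L_1(\mathbf e)}\oplus1$. This $r\times r$ matrix has its spectrum on the unit circle. Since $|g_0|\ge\delta/2$, Lemma 2 gives $|g_j|\ge2\delta'$ for some $1\le j\le r$. Subtracting the error proves the claim. $\square$

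## Section C. Gradient Variance with Time-Translation Symmetry

### 1. From an average over lengths to a single length

**Lemma 5.** Let $g(t,s)=a(s)e^{tB(s)}b$, where the row vector $a$ and the matrix $B$ have entries in $\mathbb K$, and $b$ is a constant vector. Assume that $B(s)\to0$ as $s\to0^+$. Assume also that $a(s)$ and $e^{tB(s)}$ are uniformly bounded for $t\ge0$ and small $s>0$. If

$$\liminf_{s\to0^+}\ s\sum_{t=0}^\infty(1-s)^t|g(t,s)|^2>0,\tag{C1}$$

then

$$\liminf_{T\to\infty}\int_1^2|g(T,\sigma/T)|^2\,d\sigma>0 .$$

*Proof.* The Jordan form of $B$ over $\mathbb K$ gives a finite expansion

$$g(t,s)=\sum_kc_k(s)\,t^{p_k}e^{t\mu_k(s)},\qquad c_k,\mu_k\in\mathbb K ,$$

with integers $p_k\ge0$. It is valid for all $t\ge0$ and all small $s>0$. The eigenvalues $\mu_k$ tend to zero, so they contain only positive powers of $s$. Boundedness of $e^{tB}$ gives $\operatorname{Re}\mu_k\le0$.

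Write $\mu_k=\phi_k+s\chi_k$. Here $\phi_k$ collects the finitely many terms with exponent in $(0,1)$, and $\chi_k$ has only nonnegative exponents. Grouping terms with the same $\phi_k$ yields

$$g(\sigma/s,s)=\sum_\phi e^{\sigma\phi(s)/s}H_\phi(s,\sigma),\qquad H_\phi(s,\sigma)=\sum_{k:\,\phi_k=\phi}c_k(s)(\sigma/s)^{p_k}e^{\sigma\chi_k(s)}.\tag{C2}$$

For suitable positive integers $N$ and $N'$, the function $w^{N'}H_\phi(w^N,\sigma)$ extends holomorphically to small $w$ and all $\sigma\in\mathbb C$. Discard the $H_\phi$ that vanish identically. For each remaining one, the first nonzero Taylor coefficient in $w$ gives

$$H_\phi(s,\sigma)=s^{\kappa_\phi}\big(F_\phi(\sigma)+o(1)\big),\tag{C3}$$

locally uniformly in $\sigma$. The exponent $\kappa_\phi$ is rational, and $F_\phi$ is a nonzero entire function.

Suppose $\operatorname{Re}\phi\not\equiv0$. Its leading term is also the leading term of the corresponding $\operatorname{Re}\mu_k$. Hence $\operatorname{Re}\phi(s)\le-cs^\alpha$ for some $\alpha<1$. Its contribution to (C2) then decays faster than every power of $s$, locally uniformly for $\sigma>0$.

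Let $\mathcal I$ be the set of purely imaginary $\phi$ that remain, possibly including $\phi=0$. Put $\kappa=\min_{\phi\in\mathcal I}\kappa_\phi$, with $\kappa=\infty$ if $\mathcal I$ is empty.

We claim that $\kappa\le0$. Otherwise $g(\sigma/s,s)\to0$ locally uniformly on $\sigma>0$. For $0<\epsilon<1$, the weights $s(1-s)^t$ give total mass at most $\epsilon+s+e^{-1/\epsilon}$ to the times with $st\notin[\epsilon,1/\epsilon]$. Since $g$ is bounded, the average in (C1) would tend to zero, contrary to assumption.

Now set $s=\sigma/T$. Equations (C2) and (C3) give, uniformly for $\sigma\in[1,2]$,

$$(\sigma/T)^{-\kappa}g(T,\sigma/T)=\sum_{\phi\in\mathcal I:\,\kappa_\phi=\kappa}e^{T\phi(\sigma/T)}F_\phi(\sigma)+o(1).\tag{C4}$$

For distinct $\phi,\tilde\phi$ in this sum, let $i\beta s^\alpha$ be the leading term of $\phi-\tilde\phi$. Then $\beta$ is real and nonzero, and $0<\alpha<1$. Thus

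$$T(\phi-\tilde\phi)(\sigma/T)=iT^{1-\alpha}\psi_T(\sigma),$$

where the real functions $\psi_T$ converge to $\beta\sigma^\alpha$ in $C^2[1,2]$. In particular, $\psi_T'$ stays away from zero for large $T$. One integration by parts gives

$$\int_1^2e^{iT^{1-\alpha}\psi_T}F_\phi\overline{F_{\tilde\phi}}\,d\sigma=O(T^{\alpha-1}).$$

The squared $L^2[1,2]$ norm of (C4) therefore converges to the sum of the integrals $\int_1^2|F_\phi|^2$ over its terms, which is positive. Since $\kappa\le0$, we have $(\sigma/T)^{-\kappa}\le1$ for $T\ge2$. The lemma follows. $\square$

### 2. Length of the gorge

**Lemma 6.** For every homogeneous loss and every $\delta>0$ there is $c>0$ such that $\max_\nu\Lambda_\nu(f_T)\ge cT^{-1/2}$ whenever $\Delta_T\ge\delta$.

*Proof.* Each $\Lambda_\nu(f_T)$ is positive when $\Delta_T>0$. If the lemma fails, there is therefore an infinite set $\mathcal T$ of lengths along which

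$$\Delta_T\ge\delta,\qquad \sqrt T\,\max_\nu\Lambda_\nu(f_T)\to0 .\tag{C5}$$

Pass to a subsequence on which maximizers of $|f_T|$ converge to a point $\theta_*$. Write them as $\theta_*+h_T$, with $h_T\to0$, and apply Section B at $\theta_*$. After further extraction, we may assume that $\mathbb E\,C_T\to\bar C$, that $\omega_j^T\to\zeta_j$ for every $j$, and that one of the following cases holds.

**Case 1: $T|h_T|^2\to0$.** Write $h_T=u\mathbf e$ with $\mathbf e$ a unit vector. For large $T$, Lemma 4 applies to every $q\in[0,\varepsilon T^{-1/2}]$. Hence there is one $j\in\{1,\dots,r\}$ for which $|f_T(\theta_*+(u+jq)\mathbf e)|\ge\delta'$ on a set of $q$ of measure at least $\varepsilon T^{-1/2}/r$. Choose $\nu$ with $|\mathbf e_\nu|\ge\xi^{-1/2}$. Projecting these points onto coordinate $\nu$ gives $\Lambda_\nu(f_T)\ge cT^{-1/2}$, contradicting (C5).

**Case 2: $T|h_T|^2\ge\eta$ for some $\eta>0$.** For real $t\ge0$ and $h\in U$, define

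$$\tilde f(t,h)=\sum_{j=1}^J\zeta_j\,\ell P_j(h)e^{t\mathcal L(h)}v-\bar C .$$

By Lemma 3, this function is bounded, and along $\mathcal T$,

$$\sup_{h\in U}\big|\tilde f(T,h)-f_T(\theta_*+h)\big|\to0 .\tag{C6}$$

At integer times, $\tilde f(t,h)=aA^tb$, where

$$a=\Big(\sum_j\zeta_j\ell P_j(h),\,-\bar C\Big),\qquad A=e^{\mathcal L(h)}\oplus1,\qquad b=v\oplus1 .$$

For $0<s<1$, consider

$$E(h,s)=s\sum_{t=0}^\infty(1-s)^t|\tilde f(t,h)|^2=s\,(a\otimes\bar a)\big[1-(1-s)A\otimes\bar A\big]^{-1}(b\otimes\bar b).$$

By Lemma 3(c), $E$ is semialgebraic in $(y,s)$, where $y_\nu=\tan(h_\nu/2)$.

We first bound $E(h_T,1/T)$ from below. For large $T\in\mathcal T$, Eq. (C6) gives $|\tilde f(T,h_T)|\ge\delta/2$. For each integer $1\le q\le T/r$, apply the first part of Lemma 2, with matrix $A^q$, to the times $T-rq,\dots,T-q,T$. It yields $j\in\{1,\dots,r\}$ with

$$|\tilde f(T-jq,h_T)|\ge2^{-r-1}\delta .$$

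A given time arises from at most $r$ values of $q$. The inequality therefore holds at no fewer than $\lfloor T/r\rfloor/r$ distinct times in $[0,T-1]$. Each has weight at least $1/(eT)$, so $E(h_T,1/T)\ge\eta'$ for a constant $\eta'>0$.

Since $|y|\ge|h|/2$, the origin lies in the closure of the semialgebraic set

$$\Sigma=\big\{(y,s):\ h\in U,\ \ 0<s<1,\ \ E(h,s)\ge\eta',\ \ |y|^2\ge\eta s/4\big\}.$$

Curve selection gives an analytic curve entering $\Sigma$ from the origin. Its last coordinate is positive for positive parameter values. After an analytic change of parameter, we can therefore write it as $s=w^N$. We obtain a convergent power series $h(s)$ in $s^{1/N}$ such that $h(0)=0$ and, for small $s>0$,

$$E(h(s),s)\ge\eta',\qquad |h(s)|\ge c\sqrt s .$$

In particular, some coordinate has an expansion $h_\nu(s)=\beta s^\alpha+\cdots$ with $\beta\ne0$ and $0<\alpha\le1/2$.

The function $g(t,s)=\tilde f(t,h(s))$ satisfies the hypotheses of Lemma 5, with $B(s)=\mathcal L(h(s))\oplus0$. Together with (C6), that lemma gives, for large $T\in\mathcal T$,

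$$\int_1^2f_T\big(\theta_*+h(\sigma/T)\big)^2\,d\sigma\ge c .$$

For large $T$, the map $\sigma\mapsto h_\nu(\sigma/T)$ is monotone on $[1,2]$. Its derivative has modulus at least $cT^{-\alpha}$, and its image is shorter than $2\pi$. Changing variables in Eq. (9) gives

$$\Lambda_\nu(f_T)\ge cT^{-\alpha}\ge cT^{-1/2}.$$

This again contradicts (C5). $\square$

Combining Lemma 6 with (A3), whenever $\Delta_T\ge\delta$ we obtain

$$\operatorname{Var}[C_T]\ge\frac{cT^{-1/2}}{(2pT+1)^{\xi-1}},\qquad \mathcal V_T\ge\frac{cT^{-1/2}}{1+G_{\xi-1}(pT)} .$$

By (A1), the last denominator is $O(T^{\xi-3})$ for $\xi\ge4$ and $O(\log(T+1))$ for $\xi=3$. This proves the lower bounds in Theorem 2. $\square$

## Section D. Gradient Variance with Task Alignment

Suppose that $|f_T(\theta_*)|\ge\delta$ and that $T$ is large. Let $\mathcal B$ be the ball of radius $\varepsilon T^{-1/2}$ about zero, with $\varepsilon$ from Lemma 4, and put

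$$S=\{h\in r\mathcal B:\ |f_T(\theta_*+h)|\ge\delta'\}.$$

Lemma 4 with $u=0$ gives $\mathcal B\subset\bigcup_{j=1}^r j^{-1}S$. Thus $\operatorname{vol}S\ge\operatorname{vol}\mathcal B/r\ge cT^{-\xi/2}$. For each fixed $k>0$, it follows that

$$\mathbb E|f_T|^k\ge cT^{-\xi/2}.$$

Taking $k=2$ gives the bound on the loss variance. For $\xi\ge3$, take $k=2\xi/(\xi-2)$. The Sobolev inequality then gives

$$\mathcal V_T\ge c\,\big(T^{-\xi/2}\big)^{(\xi-2)/\xi}=cT^{1-\xi/2}.$$

At each of the finitely many smaller lengths satisfying the hypothesis, $f_T$ is nonconstant and both variances are positive. Decreasing $c$ covers these lengths. This proves the lower bounds in Theorem 3. $\square$

## Section E. Extremal Networks

In each construction, the smaller register is padded with idle qubits. As in Ref. [6], we use the trigonometric moments

$$I(a,b)=\mathbb E\big[\sin^{2a}\theta\,\cos^{2b}\theta\big]=\frac{\Gamma(a+\frac12)\Gamma(b+\frac12)}{\pi\,\Gamma(a+b+1)} .$$

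For fixed $a$, this is $\Theta(b^{-a-1/2})$ as $b\to\infty$. The same formula holds with $\theta/2$ in place of $\theta$.

### 1. The stopwatch network

Let $n=\xi-1\ge1$ and $m_0=\lceil\log_2(n+2)\rceil$. The Storer contains an $m_0$-qubit counter and a probe qubit. The Loader contains an $m_0$-qubit record and three qubits called coin, scratch and output. Its input state is always all zero. The block consists of four steps.

1. Copy the counter to the record with CNOT gates.
2. For $j=1,\dots,n$, swap the probe and scratch if the record equals $j-1$, apply $R_y(\theta_j)$ to the scratch, and repeat the controlled swap.
3. Apply $R_y(\theta_\xi)$ to the coin. If the coin is $1$ and the record is at most $n$, add one to the counter modulo $2^{m_0}$.
4. If the counter equals $n$, apply a CNOT from the probe to the output. Otherwise apply a Hadamard gate to the output.

Each angle occurs in one single-qubit rotation, so the block has the form (1). The observable is $Z$ on the output qubit.

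The coin is never used after step 3, so we may regard it as measured. It equals $1$ with probability $\gamma=\sin^2(\theta_\xi/2)$, independently at each step. The counter counts these outcomes and stops at $n+1$. Conditional on the outcomes, the final output has expectation zero unless exactly $n$ coins equal $1$.

Suppose that these occur at times $t_1<\dots<t_n\le T$, and put $t_0=0$. The probe receives $R_y(\theta_j)$ exactly $\tau_j=t_j-t_{j-1}$ times, and the scratch stays unentangled with it. Once the counter reaches $n$, the probe is only dephased in the $Z$ basis. The output therefore has expectation $\cos(\sum_j\tau_j\theta_j)$. Each such history has probability $\gamma^n(1-\gamma)^{T-n}$, which proves Eq. (6).

The sum $D_T$ contains $\binom Tn$ orthogonal cosines with nonzero frequencies. Hence

$$\mathbb E\,D_T=0,\qquad D_T(0)=\binom Tn,\qquad \mathbb E\,D_T^2=\frac12\binom Tn .\tag{E1}$$

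Put $u_j=j!/j^j$ and $u_0=1$, so that $u_{j+1}/u_j\ge1/e$. At $\gamma=n/T$ and $\theta_1=\dots=\theta_n=0$, the output is

$$\binom Tn\Big(\frac nT\Big)^n\Big(1-\frac nT\Big)^{T-n}=\frac{n^n}{n!}\,\frac{u_T}{u_{T-n}}\ge\frac{n^ne^{-n}}{n!}\ge\frac1{e\sqrt n}.\tag{E2}$$

Since $\mathbb E\,C_T=0$, this bounds the depth. Moreover,

$$\operatorname{Var}[C_T]=\frac12\binom Tn I(2n,2T-2n)=O(T^{-n-1/2})=O(T^{1/2-\xi}).$$

Equation (A4) gives $\mathcal V_T=O(T^{5/2-\xi})$. This completes Theorem 2. $\square$

Three further claims in the main text follow from the same formulas. We use the inequality $\binom Tn\gamma^n(1-\gamma)^{T-n}\le1$. With (E1), it gives

$$\operatorname{Var}[C_T]\le\frac12\binom Tn^{-1},\tag{E3}$$

whether $\gamma$ is trainable or fixed.

*Growing parameter number.* For $T=2n$, Eq. (E2) gives depth $\Omega(T^{-1/2})$. Equations (E3) and (A4) give $\mathcal V_T=O(T^{7/2}2^{-T})$.

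*Necessity of a depth assumption.* Take $n=1$ and replace the coin rotation by a Hadamard gate. Then $C_T=2^{-T}\sum_{\tau=1}^T\cos(\tau\theta)$, which gives Eq. (3).

*Dependence of the constants on the source.* Remove the coin rotation and let the input prepare the coin, leaving $n$ trainable angles. For a given $T_1>n$, the constant input with $\gamma=n/T_1$ defines a homogeneous loss. At length $T_1$, it has $f_{T_1}(0)\ge1/(e\sqrt n)$ and loss variance $O(T_1^{-n})$. Letting $T_1$ grow shows that the constants in Theorems 2 and 3 cannot be uniform over sources, even for one block.

### 2. A network attaining the frequency bound

Take the stopwatch with $n=\xi$ probe angles and no coin rotation. The input now prepares the coin in $\sqrt{1-\gamma}\,|0\rangle+\sqrt\gamma\,|1\rangle$ and sets a flag qubit. Add a latch qubit to the Storer. Add $m_0+1$ fresh qubits and a second output qubit to the Loader, all in $|0\rangle$. Append two steps to the block.

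5. If the flag is $1$, swap the first output with the latch, and swap the counter and probe with the fresh qubits.
6. Apply a CNOT from the latch to the second output.

The observable is $Z$ on the second output. The register size is $m=2m_0+6$.

Divide the input sequence into consecutive epochs $k=1,2,\dots$ of lengths $2^kn$. During epoch $k$, use $\gamma=2^{-k}$, and set the flag only at its last step. Each epoch runs a fresh stopwatch and stores the result in the latch. Step 6 preserves the latch's $Z$ expectation.

For $T\ge2n$, let $N$ be the length of the last completed epoch. Then $N\le T<4N$ and

$$C_T=\Big(\frac nN\Big)^n\Big(1-\frac nN\Big)^{N-n}D_N .$$

Equations (E1) and (E2) give $f_T(0)\ge1/(e\sqrt\xi)$. Equation (E3) gives $\operatorname{Var}[C_T]=O(T^{-\xi})$, and (A4) gives $\mathcal V_T=O(T^{2-\xi})$. This completes Theorem 1. $\square$

### 3. A network attaining the aligned bound

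Use one active Storer qubit and $\xi$ Loader qubits in $|0\rangle$. For $\nu=1,\dots,\xi$, the block applies $R_y(\theta_\nu)$ to the Storer and then a CNOT from the Storer to Loader qubit $\nu$. Measure $Z$ on the last Loader qubit.

Each CNOT dephases the Storer and copies its $Z$ value. Each rotation followed by a CNOT therefore multiplies the Storer's $Z$ expectation by $\cos\theta_\nu$, and

$$C_T=\prod_{\nu=1}^\xi\cos^T\theta_\nu .$$

Since $C_T(0)=1$ and $\mathbb E\,C_T\le2^{-\xi}$, we have $f_T(0)\ge1/2$. Finally,

$$\operatorname{Var}[C_T]\le I(0,T)^\xi=O(T^{-\xi/2}),\qquad \mathcal V_T=\xi T^2\,I(1,T-1)\,I(0,T)^{\xi-1}=O(T^{1-\xi/2}).$$

This completes Theorem 3. $\square$
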